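# A Short Convergence Proof for Maximum Entropy Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof that the two gradient-based algorithms of Ortiz, Schapire and Kakade converge to the maximum entropy correlated equilibrium (Maxent CE) of a finite game. One inequality and one identity handle both algorithms, without a duality theorem or any bound on the parameters. The game need not have an equilibrium of full support, provided that an infinite logarithmic step is read as giving probability zero to the joint actions it penalizes. A separate argument shows that the relative entropy error after $t$ rounds is $O(1/t)$, with a constant that depends on the game, its scaling and the starting point.

## 1 INTRODUCTION

Models of interacting agents are useful to the extent that they predict behavior. In game theory the prediction is an equilibrium, but a game typically has many of them. One therefore needs both a rule for choosing an equilibrium and a procedure for reaching it.

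For the correlated equilibria (CE) of Aumann [1974], Ortiz et al. [2007] supplied both. Their rule, which follows Jaynes [1957], chooses the CE of largest entropy. Their procedures are two algorithms in which each player repeatedly adjusts a few parameters in response to its regrets. Their main theorem says that both algorithms converge to the chosen equilibrium.

Three features complicate the analysis. The constraints are inequalities, so the updates are clipped at zero. The steps depend on ratios whose numerator and denominator may both tend to zero. Finally, if no CE has full support, the parameters must diverge. Ortiz et al. accordingly qualify their results, asserting them for games with a CE of full support and for approximate CE.

In this paper, we give a proof in which these features cause little trouble. Each algorithm takes a step that lies between a plain gradient step and the maximizer of a standard bound on its progress. Both therefore inherit the guarantee of the plain gradient step, which involves no ratios. We then evaluate an entropy identity at a limit point of the strategies, where every parameter either tends to zero or is multiplied by zero. The whole argument is Section 4.2.

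## 2 PRELIMINARIES

Consider an $n$-player game in which player $i$ has a finite action set $A_i$ and a payoff function $M_i$ on $A=\times_i A_i$. A *deviation* is a triple $j=(i,b,b')$ with $b,b'\in A_i$ and $b\ne b'$. Let $J$ be the set of deviations. The scaled gain of deviation $j$ at the joint action $a=(a_i,a_{-i})$ is

$$f_j(a)=\frac{\mathbf 1[a_i=b]\,\big(M_i(b',a_{-i})-M_i(b,a_{-i})\big)}{c},$$

where $c>0$ is any constant large enough that

$$\sum_{j\in J}|f_j(a)|\le 1\quad\text{for all }a\in A.\tag{1}$$

Write $[s]^+=\max(s,0)$. For a joint mixed strategy $P$, that is, a distribution on $A$, let

$$R_j^\pm(P)=\sum_a P(a)[\pm f_j(a)]^+,\qquad R_j(P)=R_j^+(P)-R_j^-(P).$$

The *regret* $R_j(P)$ is thus the mean of $f_j$ under $P$. We write $f(a)$ and $R(P)$ for the corresponding vectors indexed by $J$. The set of correlated equilibria is

$$\mathcal{CE}=\{P: R_j(P)\le 0\text{ for all }j\}.$$

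It is compact and convex. It is nonempty because every finite game has a mixed Nash equilibrium [Nash, 1951]. The entropy $H(P)=-\sum_aP(a)\ln P(a)$ is continuous and strictly concave, so it has a unique maximizer $P^*$ on $\mathcal{CE}$, the *Maxent CE*.

We measure error by the relative entropy $D(Q\|P)=\sum_{a:Q(a)>0}Q(a)\ln(Q(a)/P(a))$. Pinsker's inequality states that $D(Q\|P)\ge\frac12\|Q-P\|_1^2$ (see Cover and Thomas [2006]).

Our proofs use only (1) and the fact that $\mathcal{CE}$ is nonempty. They therefore also cover *$\epsilon$-approximate CE*, in which each deviation may gain up to $\epsilon>0$ in expectation. For that case, subtract $\epsilon$ from the numerator of each $f_j$ and choose $c$ so that (1) holds. We call the resulting functions the *shifted gains*.

## 3 RESULTS ON MAXENT CE

We state the results here. The algorithms and proofs follow in Sections 4 and 5.

### 3.1 COMPUTATION

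The following is Theorem 2 of Ortiz et al. [2007], for their two algorithms and with no assumption on supports.

**Theorem 1 (Convergence to Maxent CE)** *Run the logarithmic-gradient algorithm or the dynamic-step-size gradient-ascent algorithm on any finite game, from any nonnegative parameters, treating degenerate ratios as in Section 4.1. Then the joint mixed strategies $P^t$ converge to $P^*$, and their log-normalizers $\ln Z^t$ decrease to $H(P^*)$. The same holds for the Maxent $\epsilon$-approximate CE if the algorithms are run on the shifted gains.*

Ortiz et al. [2007] outline a proof and leave the details to a technical report [Ortiz et al., 2006]; our comparison is with the published outline. They bound the progress of a round by Jensen's inequality, optimize a different form of the bound for each algorithm, and identify the fixed points with the optima of the Lagrange dual. This is the auxiliary-function method of Della Pietra et al. [1997], Collins et al. [2002] and Dudík et al. [2004]. Dudík et al. [2007] extend that method to general convex regularization, using Fenchel duality and generalized Bregman divergences. Tseng and Bertsekas [1991] analyze dual coordinate ascent for strictly convex costs without requiring bounded dual iterates.

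From Ortiz et al. we keep the Jensen bound (5) and the use of a quadratic estimate for the exponential. Measuring progress by a projected-gradient step is standard in optimization (see, for example, Luo and Tseng [1993]). Substituting a limit point into a relative entropy identity is the classical way to analyze iterative scaling under equality constraints [Darroch and Ratcliff, 1972, Csiszár, 1975]; Holmes [2026] gives a recent instance.

Our contribution is the comparison of steps in Lemma 1, which lets that classical argument work directly for both clipped updates. It removes the separate treatment of the two algorithms, the analysis of fixed points, the passage to the limit in an auxiliary function, and the appeal to duality.

### 3.2 REPRESENTATION AND RATE

The next two results are not needed for Theorem 1. The first recovers the representation theorem of Ortiz et al. [2007].

**Corollary 1 (Parametric Form)** *If some CE has full support, then $P^*(a)\propto\exp(-\lambda^*\cdot f(a))$ for some $\lambda^*\in[0,\infty)^J$. For $\epsilon$-approximate CE and shifted gains, this holds in every finite game.*

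**Theorem 2 (Rate of Convergence)** *In the setting of Theorem 1, $D(P^*\|P^t)=O(1/t)$. The constant depends on the scaled gains and the initial parameters.*

Ortiz et al. give no rate. Bounds of this order that do not assume a finite optimum are known for AdaBoost [Mukherjee et al., 2011] and for Sinkhorn's algorithm [Wang, 2026].

## 4 COMPUTING MAXENT CE

### 4.1 ALGORITHMS

Both algorithms maintain parameters $\lambda^t\in[0,\infty)^J$ and the strategy

$$P^t(a)=\frac{e^{-\lambda^t\cdot f(a)}}{Z^t}\quad(a\in S),\qquad Z^t=\sum_{a\in S}e^{-\lambda^t\cdot f(a)}.\tag{2}$$

The support $S$ is all of $A$, except in one case described below. Each round sets $\lambda_j^{t+1}=[\lambda_j^t+\delta_j^t]^+$ for all $j$ simultaneously. With regrets evaluated at $P^t$, the *logarithmic-gradient* and the *dynamic-step-size gradient-ascent* algorithms use, respectively,

$$\delta_j^t=\frac12\ln\frac{R_j^+}{R_j^-}\qquad\text{and}\qquad\delta_j^t=\frac12\cdot\frac{R_j^+-R_j^-}{R_j^++R_j^-}.\tag{3}$$

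These are the updates (2)–(4) of Ortiz et al. [2007], with the parameters multiplied by $c$.

If $R_j^+=R_j^-=0$, we take $\delta_j^t=0$. A logarithmic step of $-\infty$ sets the parameter to zero.

A logarithmic step of $+\infty$ occurs when $f_j$ is nonnegative on $S$ and positive somewhere in $S$. An infinite $\lambda_j$ would give weight zero to the joint actions with $f_j(a)>0$ and would not affect the other weights. We carry out such a step by deleting those joint actions from $S$, leaving the now irrelevant $\lambda_j$ unchanged. A CE supported on $S$ vanishes on the deleted actions, since its regret $R_j$ is at most zero. By induction, $S$ always contains the support of every CE. There are only finitely many deletions, and none if some CE has full support. We count rounds from after the last deletion, so that $S$ is fixed.

### 4.2 CONVERGENCE

Define

$$x_j^t=\max\big(\tfrac12R_j(P^t),\,-\lambda_j^t\big).\tag{4}$$

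This is the change in $\lambda_j$ that the plain gradient step $\delta_j=R_j/2$ would produce.

**Lemma 1 (Progress)** *For either algorithm, $\ln Z^t-\ln Z^{t+1}\ge\sum_j(x_j^t)^2$.*

*Proof.* Let $\Delta_j=\max(\delta_j^t,-\lambda_j^t)$ be the actual change in $\lambda_j$. By (1), the number $-\Delta\cdot f(a)$ is a convex combination that puts weight $[f_j(a)]^+$ on each $-\Delta_j$, weight $[-f_j(a)]^+$ on each $\Delta_j$, and the remaining weight on $0$. Apply Jensen's inequality to the exponential and average under $P^t$:

$$\frac{Z^{t+1}}{Z^t}=\sum_aP^t(a)e^{-\Delta\cdot f(a)}\le1-\sum_j\phi_j(\Delta_j),\tag{5}$$

where $\phi_j(s)=R_j^+(1-e^{-s})+R_j^-(1-e^{s})$. Since $\ln y\le y-1$, it suffices to show that $\phi_j(\Delta_j)\ge(x_j^t)^2$.

Fix $j$ and drop the indices. Put $w=R^++R^-\le1$ and $u=R/w$, with $u=0$ if $w=0$. The two steps in (3) are $\operatorname{artanh}u$ and $u/2$, where $\operatorname{artanh}(\pm1)=\pm\infty$. For either one, the list

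$$0,\quad R/2,\quad\delta,\quad\operatorname{artanh}u\tag{6}$$

is monotone. Clipping at $-\lambda$ preserves order and only moves numbers toward $0$, so the list $0,\,x,\,\Delta,\,\operatorname{artanh}u$ is monotone as well.

Now $\phi'(s)=w\,(u-\tanh s)\cosh s$, so $\phi$ does not decrease as $s$ moves from $0$ toward $\operatorname{artanh}u$. Hence

$$\phi(\Delta)\ \ge\ \phi(x)\ \ge\ Rx-wx^2\ \ge\ x^2.$$

The second inequality uses $e^s\le1+s+s^2$ for $|s|\le1$. The third holds because $w\le 1$ and $x$ lies between $0$ and $R/2$. ∎

*Proof of Theorem 1.* Take logarithms in (2) and average under any distribution $Q$ on $S$. This gives the identity

$$\ln Z^t=H(Q)+D(Q\|P^t)-\lambda^t\cdot R(Q).\tag{7}$$

Since $\lambda^t\ge0$ and $R(P^*)\le0$, the choice $Q=P^*$ yields

$$0\le D(P^*\|P^t)\le\ln Z^t-H(P^*).\tag{8}$$

Thus $\ln Z^t$ is bounded below. By Lemma 1, it decreases to a finite limit $L$, and $x^t\to0$.

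Choose a subsequence along which $P^t$ converges, say to $Q$. Along it, $x^t_j\to0$ and (4) show that

- $R_j(Q)\le0$ for every $j$, and
- $\lambda_j^t\to0$ whenever $R_j(Q)<0$.

The first fact says that $Q\in\mathcal{CE}$. Together they give $\lambda^t\cdot R(Q)\to0$, because a term with $R_j(Q)=0$ is zero however large $\lambda_j^t$ may be. Also $D(Q\|P^t)\to0$ along the subsequence. So (7) gives $L=H(Q)\le H(P^*)$.

By (8), $L=H(P^*)$ and $D(P^*\|P^t)\to0$ along the whole sequence. Therefore $P^t\to P^*$. ∎

The normalizer cannot increase in a round with a deletion either. There (5) holds with $\Delta_j=0$ for the infinite steps, so every $\phi_j(\Delta_j)\ge0$, and the deletion only removes terms from $Z^{t+1}$.

## 5 TWO FURTHER CONSEQUENCES

In this section, we derive the results of Section 3.2 from Lemma 1 and identity (7).

### 5.1 PARAMETRIC FORM

*Proof of Corollary 1.* Let $Q$ be a CE of full support, so that $S=A$. By (7),

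$$\sum_aQ(a)\ln\frac1{P^t(a)}\le\ln Z^t\le\ln Z^0.$$

Every term on the left is nonnegative, so each $P^t(a)$ stays bounded away from zero. The functions $\lambda^t\cdot f=-\ln P^t-\ln Z^t$ therefore converge to the finite function $-\ln P^*-H(P^*)$. They lie in the cone generated by the $f_j$, and a finitely generated cone is closed. Hence the limit equals $\lambda^*\cdot f$ for some $\lambda^*\ge0$.

For $\epsilon>0$, mixing an exact CE with a small amount of the uniform distribution gives an $\epsilon$-approximate CE of full support, and the same argument applies. ∎

### 5.2 RATE

To obtain a rate, we replace the limit point by an equilibrium extracted from the current strategy. The extraction is a polyhedral error bound in the spirit of Hoffman [1952].

*Proof of Theorem 2.* The sign conditions $R_j\ge0$ and $R_j\le0$ divide the simplex of distributions on $S$ into finitely many closed polytopes, on each of which no regret changes sign. Let $\gamma>0$ be a lower bound on all nonzero values $|R_j(v)|$ at vertices $v$ of these polytopes.

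Fix $t$, and put $h_t=\ln Z^t-H(P^*)$ and $r=\|x^t\|_2$. Let $T=\{j:x_j^t=R_j(P^t)/2\}$. For $j\notin T$, (4) gives $R_j(P^t)<0$ and $\lambda_j^t\le r$.

Write $P^t=\sum_v\alpha_vv$ as a convex combination of the vertices of one of the polytopes containing it. Discard each $v$ that has $R_j(v)\ne0$ for some $j\in T$, and let $\beta$ be the total discarded weight. Since no regret changes sign on the polytope,

$$\gamma\beta\le\sum_{j\in T}\sum_v\alpha_v|R_j(v)|=\sum_{j\in T}|R_j(P^t)|\le2\sqrt{|J|}\,r.$$

If $\beta<1$, let $Q$ be the remaining mixture, normalized. Its regrets are zero on $T$ and nonpositive elsewhere. So $Q\in\mathcal{CE}$ and, by (1), $-\lambda^t\cdot R(Q)\le r$. Moreover $(1-\beta)Q\le P^t$ pointwise, so $D(Q\|P^t)\le-\ln(1-\beta)$. Identity (7) now gives

$$e^{-h_t}\ge(1-\beta)e^{-r}\ge1-\beta-r,$$

which also holds trivially if $\beta=1$. Thus, with $K=1+2\sqrt{|J|}/\gamma$,

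$$\frac{h_t}{1+h_0}\le\frac{h_t}{1+h_t}\le1-e^{-h_t}\le Kr.$$

By Lemma 1, $h_{t+1}\le h_t-h_t^2/C$, where $C=K^2(1+h_0)^2$. As long as $h_{t+1}>0$, this implies $1/h_{t+1}\ge1/h_t+1/C$. Hence $h_t\le C/t$ for $t\ge1$, and (8) completes the proof. ∎

## 6 DISCUSSION

**On learning dynamics.** Ortiz et al. [2007] interpret their algorithms as a negotiation in which each player controls the parameters of its own deviations. Our proof uses the update rule only through the ordering (6), separately for each deviation and each round. The players therefore need not agree on a rule. Given a common scale $c$, each may use either step in (3), the plain step $R_j/2$, or anything between these, and may switch at any time. The negotiation still converges to the Maxent CE.

**On the constant in the rate.** The number $\gamma$ depends on the geometry of the equilibrium constraints and can be very small. Theorem 2 describes the dependence on $t$ for a fixed game. It does not give a running time polynomial in the size of the game.

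**Conclusions.** Both Maxent CE algorithms make at least the progress guaranteed to a plain gradient step. Since the total progress is finite, that step tends to zero, and an entropy identity then identifies the limit. The argument applies unchanged to entropy maximization on a finite set under any feasible finite system of linear inequalities.
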